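\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed,cite}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{defn}[thrm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\IVSC}{I$\mathcal{V}$SC}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Least-Squares Average-Consensus under Recurring Connectivity: A Counterexample and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the Distributed-Averaging (DA) algorithm of Topley and Krishnamurthy, every signal is used in a least-squares update, so no signal increases a node's error. We ask whether surplus signals can nevertheless prevent average-consensus. Suppose that at most $B_\ell$ signals are received during the $\ell$-th strongly connected time interval of an $n$-node network. For every sufficiently large $n$, we prove that such bounds, holding for all large $\ell$, guarantee convergence of DA if and only if $\sum_\ell 1/B_\ell=\infty$. Sufficiency holds for every $n$ and arbitrary delays, with an explicit rate. Necessity holds even when signals are instantaneous and sent one at a time. In particular, the claim that recurring strong connectivity suffices for DA is false. We also show that discarding updates of very small gain restores geometric convergence under recurring strong connectivity alone.
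\end{abstract}

\begin{center}\Large Glossary\end{center}
\begin{framed}
\begin{itemize}
\item DA, the Distributed-Averaging algorithm of \cite{TK}, restated in \eqref{da}.
\item TDA, Thresholded DA, introduced in \eqref{tda}.
\item Connected interval, a period in which every node has a communication path to every other node.
\item Load, the number of signals received during an interval.
\item \IVSC, a communication sequence with infinitely many disjoint connected intervals (Definition \ref{defcon}).
\end{itemize}
\end{framed}

\section{Introduction}
In the average-consensus problem, $n$ nodes must each learn the mean of their initial vectors. The DA algorithm of Topley and Krishnamurthy \cite{TK} is designed for directed signals with unknown timing. Each node records the weights that its estimate gives to the initial vectors. When a signal arrives, the node combines its estimate, the received estimate and its own initial vector so that these weights come as close as possible to uniform. Consequently,
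\begin{itemize}
\item the new error is at most the old error, and at most the error of the received estimate;
\item a node always gives exactly the right weight to its own initial vector.
\end{itemize}
The main theorem of \cite{TK} asserts that DA converges whenever connected intervals keep occurring. The same claim appears in the abstract of the journal version \cite{TK2}.

At most $n(n-1)$ of the signals in a connected interval are needed to make it connected. We ask about the others: \emph{can surplus communication harm an algorithm that makes the best immediate use of every signal, and if so, how much surplus is safe?} The answer has three parts.

(i) For any $n$ and any delays, a connected interval of load at most $B$ multiplies the total squared error of DA by at most $1-1/(1+(n-1)B)$. Hence DA converges if the loads satisfy $\sum_\ell 1/B_\ell=\infty$ (Theorem \ref{thmrate}).

(ii) Our main result is that this condition is sharp for all sufficiently large $n$ (Theorem \ref{thmmain} and Corollary \ref{corthr}). Whenever $\sum_\ell1/B_\ell<\infty$, there is an \IVSC{} sequence, with loads eventually at most $B_\ell$, on which every node keeps a relative error of at least $1/200$ forever. The sequence has no delays and does not depend on the initial vectors. This disproves the main theorem of \cite{TK}.

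(iii) If a node ignores every update that reduces its squared error by a fraction less than $1/(36n^3)$, then convergence is geometric in the number of connected intervals, whatever their loads (Theorem \ref{thmtda}).

\subsection{Relation to Past Work}
The gap in \cite{TK} lies in the lemma entitled ``DA Network Convergence to Average-Consensus''. It is shown there that, for each $\gamma>0$, every sufficiently late update has squared size at most $\gamma$. The error after an interval of load $B$ is then bounded in terms of $B\sqrt\gamma$, and $\gamma$ is chosen according to $B$. This is circular when the loads are unbounded. Theorem \ref{thmmain} shows that no other argument can close the gap.

If the initial values are independent, identically distributed measurements of a common mean, then DA, after normalizing its weights to sum to one, forms minimum-variance unbiased combinations. Mossel and Tamuz \cite{MT} studied such updates on a fixed undirected graph, and proved convergence to the average when agents remember their own measurements. Kearns, Roth and Ryu \cite{KRR} analyzed least-squares agents along a path on which every $M$ consecutive agents see all features. Optimal rates and lower bounds in that model are studied in \cite{Bat,Pal}. Our proof of Theorem \ref{thmrate} adapts the argument of \cite{KRR}, which combines Pythagoras' theorem with the Cauchy--Schwarz inequality. Those results give convergence under uniform connectivity or coverage. Theorem \ref{thmmain} instead gives permanent failure in a fixed dimension, with orthonormal features and only the order of the signals free to choose.

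For averaging rules with prescribed weights, unbounded waiting times are known to prevent consensus \cite{Mor}. A related example for Gaussian learning without recall is given in \cite{WC}. In those examples a node is pulled back and forth by listening to different neighbors in turn. A DA node cannot be moved in this way, since each of its moves permanently removes an amount of squared error equal to the squared length of the move.

Three older ideas are related to our construction. The condition $\sum1/B_\ell=\infty$ is the quasi-cyclic condition that Tseng and Bertsekas \cite{TB} used as a sufficient condition in coordinate relaxation. The fact that many small projections can turn a vector through a large angle at little cost underlies the divergent products of projections in \cite{KM}. Those products need infinite dimension \cite{AA}, whereas the subspaces of DA depend on the state. Finally, the periodicity in Lemma \ref{lemplane}(a) is a relative of the classical periodicity of iterated pedal polygons \cite{St}.

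\subsection{Outline}
Sec.~II gives the communication model and Sec.~III the two algorithms. The results are stated in Sec.~IV. Sec.~V illustrates the mechanism of the counterexample, and Sec.~VI lists open questions. All proofs are in Appendix VII.

\section{The Average-Consensus Problem and Communication Assumptions}
\subsection{Problem Formulation}
Node $i\in\{1,\dots,n\}$ knows $i$, $n$ and a vector $s_i(0)\in\R^d$. Let $\mathbf S$ be the matrix with columns $s_i(0)$, let $e_i$ be the $i$-th unit vector of $\R^n$, and put
\[
\kappa=n^{-1/2},\qquad u=\kappa\mathbf 1_n .
\]
Then $|u|=1$, and the average is $\kappa\mathbf Su$. Node $i$ holds a \emph{state} $v_i(t)\in\R^n$ and the estimate $\hat s_i(t)=\kappa\mathbf Sv_i(t)$. The state is $\sqrt n$ times the ``normal consensus estimate'' of \cite{TK}. The \emph{relative error} of node $i$ is $|u-v_i(t)|$, and $\Err_i(t)$ denotes its square. An algorithm \emph{converges} if every $\Err_i(t)$ tends to zero. Equivalently, every estimate tends to the average for every $\mathbf S$. Arithmetic is exact.

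\subsection{Node Communication Assumptions}
We use the model of \cite{TK}.
\begin{itemize}
\item (A1): A signal from $j$ to $i$ carries the state and estimate of $j$ at the time of sending. It arrives after an arbitrary delay, and we then say that $i$ \emph{hears} $j$.
\item (A2): A node receives at most one signal at any instant $t$, and its update takes effect at $t+$.
\item (A3): Finitely many signals are received in any bounded interval.
\end{itemize}
A \emph{communication path} is a sequence of signals, each sent by the receiver of the previous one after that reception.

\begin{defn}\label{defcon}
An interval $[t_0,t_1]$ is \emph{connected} if the signals sent and received within it contain a communication path from every node to every other node. Its \emph{load} is the number of signals received during it, whenever they were sent. A communication sequence is \IVSC{} if it has infinitely many disjoint connected intervals $I_1,I_2,\dots$.
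\end{defn}

\section{Distributed Average-Consensus Algorithms}
Write $\Pi_W$ for the orthogonal projection onto a subspace $W$. Both algorithms start from $v_i(0)=\kappa e_i$.
\begin{framed}
\noindent\textbf{Algorithm 1: DA \cite{TK}.} On receiving the state $v_j$, node $i$ replaces $v_i$ by
\begin{equation}\label{da}
v_i'=\Pi_{\spn(v_i,v_j,e_i)}\,u .
\end{equation}
It replaces $\hat s_i$ by the corresponding combination of $\hat s_i$, $\hat s_j$ and $\kappa s_i(0)$.

\medskip\noindent\textbf{Algorithm 2: TDA.} Node $i$ computes \eqref{da}, but adopts the update only if
\begin{equation}\label{tda}
|u-v_i'|^2\le(1-\vartheta)\,|u-v_i|^2,\qquad \vartheta=1/(36n^3).
\end{equation}
\end{framed}
The two algorithms store and transmit the same $O(n+d)$ scalars.

\section{Main Results: Analysis of the Algorithms}
\subsection{Necessary and Sufficient Conditions for DA}
\begin{thrm}[DA Convergence Rate]\label{thmrate}
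Let $n\ge2$, and let $[t_0,t_1]$ be a connected interval of load at most $B$. Under DA,
\[
\sum_i\Err_i(t_1+)\le\Big(1-\frac1{1+(n-1)B}\Big)\sum_i\Err_i(t_0).
\]
\end{thrm}
\begin{proof}See Appendix VII-A.\end{proof}

The next theorem is our main result.

\begin{thrm}[DA Counterexample]\label{thmmain}
There is an $n_0$ such that, for every $n\ge n_0$, some $c_n>0$ has the following property. Let $B_1,B_2,\dots$ be a finite or infinite sequence of positive numbers with $\sum_\ell1/B_\ell\le c_n$. Then there is a sequence of instantaneous signals, sent one at a time, such that
\begin{itemize}
\item the sequence is a concatenation of connected intervals $I_1,I_2,\dots$, and $I_\ell$ has load at most $B_\ell$;
\item under DA, $|u-v_i(t)|\ge1/200$ for every node $i$ and every time $t$.
\end{itemize}
\end{thrm}
\begin{proof}See Appendices VII-B to VII-D.\end{proof}

In the infinite case each $v_i(t)$ has a limit point $v_i^*\ne u$, and $\hat s_i$ fails to converge to the average whenever $\mathbf S(v_i^*-u)\ne0$. So for almost every choice of initial vectors, no node converges to the average.

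\begin{cor}[Sharp Threshold]\label{corthr}
Let $n\ge n_0$, and let $(B_\ell)_{\ell\ge1}$ be positive integers. The following are equivalent.
\begin{itemize}
\item DA converges on every sequence with disjoint connected intervals $I_1,I_2,\dots$ such that $I_\ell$ has load at most $B_\ell$ for all large $\ell$.
\item $\sum_\ell1/B_\ell=\infty$.
\end{itemize}
\end{cor}
\begin{proof}
If the series diverges, multiply the bounds of Theorem \ref{thmrate}, noting that errors never increase. If it converges, enlarge finitely many $B_\ell$ so that the sum is at most $c_n$, and apply Theorem \ref{thmmain}.
\end{proof}

The two theorems also settle how the convergence time depends on a constant load bound $B$. For fixed $n\ge n_0$ and large $B$, the worst-case number of intervals needed to bring all relative errors below $1/200$ is $\Theta(B)$.

The failure is due entirely to surplus signals. In each connected interval of the counterexample, keep only one earliest-arrival tree for each source node. At most $n(n-1)$ signals remain in each interval, so DA converges geometrically on the thinned sequence.

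\subsection{Sufficient Conditions for TDA}
\begin{thrm}[TDA Convergence Rate]\label{thmtda}
Let $n\ge2$, and let $[t_0,t_1]$ be a connected interval of any load. Under TDA,
\[
\max_i\Err_i(t_1+)\le\Big(1-\frac1{36n^2}\Big)\max_i\Err_i(t_0).
\]
In particular, TDA converges on every \IVSC{} sequence.
\end{thrm}
\begin{proof}See Appendix VII-A.\end{proof}

The purpose of Theorem \ref{thmtda} is to recover the guarantee claimed in \cite{TK} by a small change to DA. We do not claim that TDA is the fastest algorithm for this model.

\section{Example: Three Estimates that Propel One Another}
This section is an illustration only. Take nearby states with nearly equal errors. Let $s$ measure position along a curve of constant error, in units of a small number $\eps$, and let $g$ measure the decrease in squared error, in units of $\eps^2$. To leading order, and ignoring the vectors $e_i$, an update combines two points into the unique point that differs from each of them by a vector of the form $(\alpha,\alpha^2)$.

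If three nodes pass a signal around a ring, each new point combines the newest point with the oldest of the three. One resulting sequence is
\[
(0,0),\ (2,4),\ (4,8),\quad(3,9),\ (5,13),\ (7,17),\quad(6,18),\ \dots
\]
The pattern repeats with a shift of $(3,9)$. Thus $O(1/\eps)$ signals carry the group a distance of order one, while its squared error falls by only $O(\eps)$. Such a group can travel between nodes that disagree, and can agree with each of them at the moment of contact.

\section{Conclusion}
For large networks, bounds $B_\ell$ on the loads guarantee that DA converges exactly when $\sum1/B_\ell$ diverges. A threshold on the gain of an update removes this restriction. Our proof does not give numerical values for $n_0$ or $c_n$, and the constant $1/200$ has not been optimized. It remains to find the smallest network on which DA can fail, and the correct dependence on $n$ in Theorem \ref{thmrate}.

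\section{Appendix}
All states lie on the sphere $\Sigma=\{v:v\cdot(u-v)=0\}$. For $v\in\Sigma$ we call
\[
E(v)=|v|^2=u\cdot v=1-|u-v|^2
\]
the \emph{energy} of $v$. For $a,b\in\Sigma$ put
\begin{equation}\label{psi}
\psi(a,b)=(u-a)\cdot b=\tfrac12\big(E(b)-E(a)+|a-b|^2\big).
\end{equation}
We call $a$ a \emph{child} of $b$ if $\psi(a,b)=0$, that is, if $|a-b|^2=E(a)-E(b)$.

\subsection{Algorithm Convergence Proofs}
\begin{lem}[Form of the Update]\label{lemupd}
Under DA and TDA, $v_i\cdot e_i=\kappa$ at all times. The vector $v_i'$ in \eqref{da} is a child of both $v_i$ and $v_j$. Let $w$ be the component of $v_j-v_i$ orthogonal to $v_i$ and $e_i$. If $w\ne0$, then
\begin{equation}\label{upd}
v_i'=v_i+\mu w,\qquad \mu=\psi(v_i,v_j)/|w|^2 .
\end{equation}
\end{lem}
\begin{proof}
The vector $u-v_i'$ is orthogonal to $e_i$, $v_i$ and $v_j$, which gives the first two claims. Since $u-v_i$ is orthogonal to $v_i$ and $e_i$, the projection of $u$ onto their span is $v_i$. Finally, $u\cdot w=(u-v_i)\cdot w=(u-v_i)\cdot v_j$.
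\end{proof}

\begin{proof}[Proof of Theorem \ref{thmrate}]
Fix $k\ne i$ and follow a communication path from $k$ to $i$. Include the updates made at each node while the path waits there. This gives a chain of states from $v_k(t_0)$ to $v_i(t_1+)$, each a child of the previous one. The chain has at most $B$ links, and their squared lengths add up to $\Err_k(t_0)-\Err_i(t_1+)$. The $k$-th coordinate of $v_k(t_0)$ is $\kappa$, so the Cauchy--Schwarz inequality gives
\[
(\kappa-v_i(t_1+)\cdot e_k)^2\le B\big(\Err_k(t_0)-\Err_i(t_1+)\big).
\]
Summing over $k\ne i$ gives $(1+(n-1)B)\,\Err_i(t_1+)\le B\sum_{k\ne i}\Err_k(t_0)$. Now sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmtda}]
Let $M=\max_k\Err_k(t_0)$. Errors never increase, so we may assume $M>0$. Suppose that $\Err_i(t_1+)>(1-n\vartheta)M$. For $k\ne i$, take a communication path from $k$ to $i$ with fewer than $n$ signals. It yields a chain from $v_k(t_0)$ to $v_i(t_1+)$ with three kinds of links:
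\begin{itemize}
\item[(a)] from a state sent along the path to the candidate \eqref{da} computed by its receiver;
\item[(b)] from that candidate back to the receiver's state, if the candidate is rejected;
\item[(c)] an update adopted while the path waits at a node.
\end{itemize}
The squared error falls by the squared length of a link of type (a) or (c), and rises by that of a link of type (b). By \eqref{tda} the rises total less than $n\vartheta M$. Hence the falls total less than $2n\vartheta M$, and every point of the chain has squared error above $(1-2n\vartheta)M\ge M/2$.

Each link of type (c) therefore has squared length at least $\vartheta M/2$, so there are fewer than $4n$ such links. The chain thus has fewer than $6n$ links, of total squared length less than $3n\vartheta M$. It follows that $(\kappa-v_i(t_1+)\cdot e_k)^2<18n^2\vartheta M$. Summing over $k$ gives $\Err_i(t_1+)<M/2$, a contradiction.
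\end{proof}

\subsection{Planar Motion}
\emph{Overview of the proof of Theorem \ref{thmmain}.} Fix a set $A$ of seven nodes, the \emph{couriers}. The other $m=n-7$ nodes are \emph{static}. The couriers keep their states close together and travel around a circle of nearly constant energy. Lemma \ref{lemplane} gives exact maneuvers in two idealized models. Lemma \ref{lemround} shows that DA performs them stably, and Lemma \ref{lemlaunch} starts the motion from the prescribed initial states. Each static node waits near a point of the circle at which its own coordinate is correct. Lemma \ref{lemvisit} shows that it can exchange signals with the couriers there at very little cost in energy. With steps of size $\eps$, a connected interval takes $O(1/\eps)$ signals and $O(\eps)$ energy.

In each of the two models, a point has one child for each real \emph{step} $\alpha$, and $P*P'$ denotes the common child of $P$ and $P'$.

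\emph{The circular model.} Suppose that $u$ lies in a three-dimensional space $U$, and omit $e_i$ from \eqref{da}. Identify $U\cap u^\perp$ with $\mathbb C$. A point $\zeta\ne0$ represents the state $(u+\zeta)/(1+|\zeta|^2)$, whose squared error is $|\zeta|^2/(1+|\zeta|^2)$. By \eqref{psi}, $\zeta'$ is a child of $\zeta$ exactly when $\zeta'\perp\zeta-\zeta'$. This means that
\[
\zeta'=\zeta/(1+\mathrm i\alpha)
\]
for a real step $\alpha$. A common child of two distinct points lies on the line through them. Its state is therefore in the span of their states, and is the projection of $u$ onto that span.

\emph{The parabolic model.} Points are pairs $(s,g)$, and a step $\alpha$ leads to $(s+\alpha,g+\alpha^2)$. If $s\ne s'$, then $(s,g)$ and $(s',g')$ have a unique common child. It is reached from $(s,g)$ by the step
\begin{equation}\label{parab}
\frac{g'-g+(s'-s)^2}{2(s'-s)} .
\end{equation}

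In either model, a \emph{triple} $(P_0,P_1,P_2)$ consists of three points joined by successive nonzero steps $\alpha,\beta$ with $\alpha+\beta\ne0$. It is \emph{standard with parameter $h$} if $\alpha=\beta=h$. We use three operations.
\begin{itemize}
\item A \emph{plain operation} replaces $(P_0,P_1,P_2)$ by $(P_1,P_2,P_3)$, where $P_3=P_2*P_0$.
\item A \emph{reset} produces $P_3,\dots,P_6$ by four plain operations, and keeps $(P_0,P_3,P_6)$.
\item A \emph{brake}, applied to a standard triple, produces $P_3,\dots,P_6$ in the same way. It then forms $P_7=P_6*P_1$, and keeps $(P_5,P_6,P_7)$.
\end{itemize}

\begin{lem}[Planar Maneuvers]\label{lemplane}
Let a triple have steps $\alpha,\beta$, and put $\delta=-\alpha\beta/(\alpha+\beta)$. Put $\gamma=\alpha+\beta+\delta$ in the parabolic model, and $\gamma=\alpha+\beta+\delta-\alpha\beta\delta$ in the circular model.
\begin{itemize}
\item[(a)] Plain operations produce the periodic sequence of steps $\alpha,\beta,\delta,\alpha,\beta,\delta,\dots$. A reset produces a standard triple with parameter $\gamma$.
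\item[(b)] A brake followed by a reset turns a standard triple with parameter $h$ into one with parameter $h'$. In the parabolic model, $h'=-21h/40$. In the circular model, $|h|/2\le|h'|\le4|h|/7$ whenever $h^2\le3$.
\end{itemize}
\end{lem}
\begin{proof}
(a) We have $\alpha\beta+\beta\delta+\delta\alpha=0$. Thus $\alpha^2+\beta^2+\delta^2=\gamma^2$ in the parabolic model, and $(1+\mathrm i\alpha)(1+\mathrm i\beta)(1+\mathrm i\delta)=1+\mathrm i\gamma$ in the circular model. In both models $\gamma\ne0$, and the step $\delta$ from $P_2$ ends at the same point as the step $\gamma$ from $P_0$. This point is $P_3$. The relation between $\alpha,\beta,\delta$ is symmetric, so the steps repeat.

(b) In the parabolic model $P_6-P_1=(2h,7h^2/2)$. By \eqref{parab}, the step from $P_6$ to $P_7$ is $-h/8$. The triple $(P_5,P_6,P_7)$ then has $(\alpha,\beta,\delta)=(-h/2,-h/8,h/10)$, whose sum is $-21h/40$.

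In the circular model,
\[
P_1/P_6=(1+\mathrm ih)^3(1-\mathrm ih/2)^2=1-\tfrac14h^2(1+h^2)+\tfrac{\mathrm i}4h(8+5h^2+h^4).
\]
The step from $P_6$ to $P_7$ must give $P_1/P_7$ real part $1$. It is therefore $-ch$, where $c=(1+h^2)/(8+5h^2+h^4)\le1/7$. Applying (a) to the steps $-h/2$ and $-ch$ gives
\[
h'=-h\Big(\frac12+\frac{c^2(4+h^2)}{2(1+2c)}\Big).\qedhere
\]
\end{proof}

\emph{Execution by the couriers.} In any sequence of these operations, each new point is $P*P'$, where $P$ is the newest point and $P'$ is an earlier one. We call $P$ the \emph{head}. Some couriers sit at the head, and one of them is the \emph{leader}. The others are \emph{parked} at earlier points. The new point is formed by a \emph{stroke}:
\begin{enumerate}
\item One non-leader is parked at $P$ for each later use of $P$, either as a second argument of $*$ or as one of the first two points of the final triple.
\item The leader hears a courier parked at $P'$, and so moves to $P*P'$.
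\item That courier hears the leader, and is said to be \emph{retrieved}. Each unparked courier still at $P$, called a \emph{follower}, also hears the leader.
\end{enumerate}
In item 3 each courier hears its own child, and so moves onto that child. Every signal passes between distinct points, and in the parabolic model these have different values of $s$.

Seven couriers suffice for the sequences used below. The demand is largest when $P_4$ is formed in a reset that is followed at once by a brake. One courier is then parked at each of $P_0,P_1,P_2$, and three are parked at $P_3$.

A \emph{round} starts from a standard triple with one courier at $P_0$, one at $P_1$ and five at the head. One non-leader at the head is named the \emph{buffer}. The round begins with a fixed number of plain strokes, divisible by three, arranged as follows.
\begin{itemize}
\item[(R1)] For six strokes the leader is fixed and the buffer is a follower.
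\item[(R2)] Under the same leader, every other courier is parked and retrieved at least once.
\item[(R3)] Each of the seven couriers then leads three consecutive strokes, and at least three more strokes follow.
\end{itemize}
This can be arranged because a parked courier is retrieved two strokes later, and the lead may pass to any courier at the head. An \emph{expanding} round ends with a reset. A \emph{shrinking} round ends with a brake and a reset. In the parabolic model, they turn the parameter $1$ into
\[
\rho_+=3/2\qquad\text{and}\qquad\rho_-=-21/40
\]
respectively. They move the head by a vector $(d_\pm,G_\pm)$ with positive entries. Indeed, three plain strokes increase $s$ by $3/2$, and the two endings increase it by $1$ and by $9/20$.

\subsection{Stability and Initialization}
In this subsection all constants are absolute. In particular, they do not depend on $n$.

Let $\R^A$ be the space of vectors supported on $A$, and put $u_A=\Pi_{\R^A}u$. The \emph{static part} of a vector is its component orthogonal to $\R^A$. A \emph{frame} is a three-dimensional subspace $Y\perp\R^A$. Put
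\[
Y^+=Y\oplus\R^A,\qquad S_Y=(u_A+Y)\cap\Sigma,\qquad |Y-Y'|=\|\Pi_Y-\Pi_{Y'}\| .
\]
For $p=u_A+y\in S_Y$, the vectors $y$ and $r=\Pi_Y(u-p)$ are orthogonal. We call $p$ \emph{admissible} if $|y|\ge1/2$ and $|r|\ge10^{-3}$.

\begin{defn}
Let $p\in S_Y$, let $\tau\in Y$ be a unit vector orthogonal to $y$ and $r$, and let $h\ne0$. For $i\in A$ put
\[
x_i=(v_i-p)/h,\qquad g_i=(E(v_i)-E(p))/h^2 .
\]
Let $s_i^0$ be $-2$ and $-1$ for the two parked couriers, and $0$ for the other five. The couriers are in \emph{formation} $(Y,p,\tau,h)$ with \emph{errors} $(\eta,\omega)$ if, for all $i\in A$,
\begin{equation}\label{form}
|x_i-s_i^0\tau|+|g_i-s_i^0|\le\eta,\qquad\dist(v_i,Y^+)\le\omega h^2 .
\end{equation}
\end{defn}

\begin{lem}[Stability of a Round]\label{lemround}
There are constants $C,\eta_0,h_0>0$ such that the following holds for all large $n$. Suppose that the couriers are in formation with $p$ admissible, $\eta\le\eta_0$ and $|h|,\omega\le h_0$. Put $\bar\eta=\eta+|h|+\omega$.
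\begin{itemize}
\item[(a)] After the signals of one round, DA leaves them in a formation $(Y',p',\tau',h')$ with errors $(\eta',\omega')$, where $\tau'=\tau+O(\bar\eta)$ and
\begin{gather*}
\frac{h'}h=\rho_\pm+O(\bar\eta),\qquad\frac{p'-p}h=d_\pm\tau+O(\bar\eta),\qquad\frac{E(p')-E(p)}{h^2}=G_\pm+O(\bar\eta),\\
\eta'\le\eta/10+C(|h|+\omega),\qquad\omega'\le\omega/10,\qquad|Y'-Y|\le C\omega .
\end{gather*}
\item[(b)] Suppose that the buffer is not required to satisfy the second inequality of \eqref{form}, and that $\hat\omega=\omega+(\eta+|h|)^7/|h|$ is at most $h_0$. Then (a) holds with $\hat\omega$ in place of $\omega$, and $C\eta$ in place of $\eta/10$.
\end{itemize}
\end{lem}
\begin{proof}
\emph{Step 1: the limiting rule.} Let $Q_i$ be the projection onto $\spn(p,e_i)^\perp$. We have
\begin{equation}\label{tang}
x_i\cdot e_i=0,\qquad x_i\cdot u=hg_i,\qquad x_i\cdot p=h(g_i-|x_i|^2)/2 .
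\end{equation}
So while $x_i$ and $g_i$ are bounded, $x_i=Q_ix_i+O(h)$. The projection onto $\spn(v_i,e_i)^\perp$ is $Q_i+O(h)$. Hence, as long as $|Q_i(x_j-x_i)|$ is bounded below, \eqref{upd} agrees up to $O(h)$ with the rule
\begin{equation}\label{limit}
\begin{gathered}
x_i\leftarrow Q_i\big((1-\mu)x_i+\mu x_j\big),\qquad g_i\leftarrow g_i+\mu^2|Q_i(x_j-x_i)|^2,\\
\mu=\frac{g_j-g_i+|x_j-x_i|^2}{2|Q_i(x_j-x_i)|^2}.
\end{gathered}
\end{equation}
Since $Q_i\tau=\tau$, this is the parabolic model when every $x_i$ is a multiple of $\tau$. Call its run from $(x_i,g_i)=(s_i^0\tau,s_i^0)$ the \emph{ideal run}. That run has a fixed length and nonzero denominators. By induction over its signals, the actual run stays within $O(\eta+|h|)$ of it, provided that $\eta_0$ and $h_0$ are small. In item 3 of a stroke, the ideal value of $\mu$ is $1$.

\emph{Step 2: the shape contracts.} For $a\in A$ put $t_a=e_a-\kappa p/E(p)$. These vectors are orthogonal to $p$, $u$ and $\tau$, and
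\[
t_a\cdot t_b=\delta_{ab}-c,\qquad c=\kappa^2/E(p)\le4/n .
\]
Together with $\tau$ they span $H=Y^+\cap\{p,u\}^\perp$. By \eqref{form}, \eqref{tang} and admissibility, each initial $x_i$ is within $O(|h|+\omega)$ of $H$. At a cost of $O(|h|+\omega)$ in the outcome, we may therefore run \eqref{limit} inside $H$.

Write $x_i=s_i\tau+\sum_a\xi_i^at_a$. On $H$, the map $Q_i$ removes the component along $t_i$. The round is thus a smooth map of $(s,g,\xi)$ near the ideal start, and it depends smoothly on the single parameter $c$. It has three properties.

First, if $\xi=0$, then the outcome is exactly a standard triple with five couriers at its head, even when $(s,g)$ is perturbed. To see this, note that the leader's new point is a child of the point it has just heard. A retrieved courier therefore lands exactly on the leader, and it stays there while it follows. After (R2), the couriers at the head coincide, and the two parked couriers sit at the leader's two previous points. They form an exact triple, which the final reset makes standard.

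Second, the outputs $s$ and $g$ are even functions of $\xi$, and the output $\xi$ is odd. So a nonzero $\xi$ changes the outputs $s$ and $g$ by only $O(|\xi|^2)$.

Third, at the ideal start with $c=0$, the derivative of the output $\xi$ with respect to the input $\xi$ is zero. Indeed, the linearized update replaces $\xi_i$ by $(1-\mu)\xi_i+\mu\xi_j$, with the ideal $\mu$, and then sets coordinate $i$ to zero. In item 3 of a stroke it overwrites $\xi_i$ completely. After courier $a$ has led three consecutive plain strokes, coordinate $a$ is therefore zero at every courier. Later updates keep it zero, so (R3) removes all seven coordinates.

Put $\chi=(\eta+1/n)\eta+|h|+\omega$. By these three properties and Taylor's theorem, the actual round ends with
\begin{equation}\label{end}
x_i=(s^*+\rho s_i^0)\tau+O(\chi),\qquad g_i=g^*+\rho^2s_i^0+O(\chi).
\end{equation}
Here $s_i^0$ refers to the new roles, and $(\rho,s^*,g^*)=(\rho_\pm,d_\pm,G_\pm)+O(\bar\eta)$.

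\emph{Step 3: the new frame.} Let $y_i$ be the static part of $v_i$. In \eqref{upd}, the vector $w$ differs from $v_j-v_i$ by $O(h)$ multiples of $v_i$ and $e_i$. Hence each update has the form
\begin{equation}\label{stat}
y_i\leftarrow\lambda y_i+\mu y_j,\qquad\lambda=1-\mu+O(h).
\end{equation}
The coefficients are bounded, and $\lambda=O(\eta+|h|)$ in item 3 of a stroke. In particular, $\dist(y_i,Y)=O(\omega h^2)$ throughout the round.

We have $y_i\cdot(u-p)=\psi(p,v_i)$. So in the basis $(y,\ h\tau,\ h^2r/|r|^2)$ of $Y$, the vector $\Pi_Yy_i$ has the bounded coordinates
\[
\big(1+O(h),\ \ x_i\cdot\tau,\ \ (g_i+|x_i|^2)/2+O(\omega)\big).
\]
Along a standard triple with parameter $\rho$, the values of $s$ are equally spaced and $(g+s^2)/2$ has second difference $\rho^2$. Hence, at the end of the round, the coordinate vectors of the leader and the two parked couriers form a matrix with bounded inverse.

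Let $Y'$ be the span of the static parts of these three couriers. Every unit vector of $Y$ is a combination of their projections with coefficients $O(h^{-2})$, so $|Y'-Y|=O(\omega)$. Every $\Pi_Yy_i$ occurring in the round is such a combination with bounded coefficients, so $\dist(y_i,Y')=O(\omega h^2)$. The other four couriers hear the leader in the last stroke. By \eqref{stat}, they end within $O((\eta+|h|)\omega h^2)$ of $Y'$.

\emph{Step 4: the new formation.} Let $v$ be the final state of the leader, and let $p'\in S_{Y'}$ be the projection of $u$ onto $\R^A+\spn(v)$. By \eqref{end}, the $A$-coordinates of $u-v$ are $O(|h|\chi)$, and $u-v\perp v$. Hence $|p'-v|=O(|h|\chi)$, and $E(p')-E(v)=|p'-v|^2$. Take $h'=\rho h$, and choose the sign of $\tau'$ so that $\tau'=\tau+O(|h|+\omega)$. Then $\eta'=O(\chi)$ and $\omega'=O((\eta+|h|)\omega)$. Part (a) follows once $\eta_0$, $h_0$ and $1/n$ are small enough.

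For (b), Step 1 is unchanged, and moving the buffer into $H$ in Step 2 costs $O(\eta)$. The buffer starts within $\eta|h|$ of $Y^+$. During (R1) nobody hears it, and it follows six times. By \eqref{stat}, its distance from $Y^+$ is then $O((\eta+|h|)^7|h|+\omega h^2)=O(\hat\omega h^2)$. Steps 3 and 4 apply from that point with $\hat\omega$.
\end{proof}

We take $\eta_0$ and $h_0$ small enough that (a) gives $\eta'\le\eta_0$, and gives $0.5\le|h'/h|\le0.55$ for a shrinking round. Split the static nodes into three blocks whose sizes differ by at most one. Let $b_1,b_2,b_3$ be the restrictions of $u$ to the blocks, and let $U$ be the frame they span.

\begin{lem}[Initialization]\label{lemlaunch}
For all large $n$ there is an $E_0\in[4/5,\,1-1/34000]$ with the following property. For every small $\eps>0$, some $O(n+\log(1/\eps))$ signals, all received by couriers, take DA from its initial states to a formation with
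\[
Y=U,\qquad\omega=0,\qquad\eps/2\le|h|\le\eps,\qquad\eta=O(\eps),\qquad E(p)=E_0+O(\eps^2).
\]
\end{lem}
\begin{proof}
Suppose that a courier $a$, starting from its initial state, hears each node of a set of static nodes. Its state becomes $\kappa e_a$ plus the restriction of $u$ to that set. In this way give one courier the static part $b_1$, two couriers $b_1+b_2$, and four couriers $b_2+b_3$. Let each of the last four hear a courier holding $b_1+b_2$. Then execute $J$ times a brake followed by a reset, where $J$ is fixed below.

All these states lie in the ten-dimensional space $U^+$. Use the orthonormal basis formed by the $b_j/|b_j|$ and the $e_a$, and let $n\to\infty$. In the limit, $u$ and all the states lie in $U$, and each $e_a$ is orthogonal to $U$. The signals between couriers then follow the circular model. Each of their updates projects onto three independent vectors, so it is continuous there. For fixed $J$, the actual states therefore converge to those of the circular model.

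In that model $b_1,b_2,b_3$ are the points $\sqrt2$, $\sqrt2e^{2\pi\mathrm i/3}$, $\sqrt2e^{4\pi\mathrm i/3}$. Before the first brake, the couriers are at $\sqrt2$, $\sqrt2e^{\pi\mathrm i/3}/2$ and $\sqrt2e^{2\pi\mathrm i/3}/4$. This is a standard triple with parameter $-\sqrt3$, and its head has $|\zeta|^2=1/8$.

Let $q_j$ be the squared parameter after $j$ repetitions. Lemma \ref{lemplane} gives $q_j\le3^{1-j}$. The next repetition divides the value of $|\zeta|^2$ at the head by $(1+q_j)^2(1+q_j/4)(1+q_{j+1})^2$. The product of all these factors is at most
\[
28\prod_{j\ge1}(1+q_j)^4(1+q_j/4)\le28\cdot20\cdot3.43\cdot e^{17/24}<4000 .
\]
So the squared error at the head stays between $1/32001$ and $1/9$.

Let $E$ be the energy of the final head. Consecutive states of the final triple differ by $h\tau+O(q_J)$, where $|h|=\sqrt{E(1-E)q_J}$. Their energy differences equal their squared distances. They therefore form a formation with $\eta=O(\sqrt{q_J})$.

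Given a small absolute constant $h_1\le h_0$, choose first $J$ and then $n$ large. Define $p$ from the leader as in Step 4 above. We obtain an admissible formation with frame $U$, $\omega=0$, $\eta\le\eta_0$, $|h|\le h_1$ and $5/6\le E(p)\le1-1/33000$.

Now repeat shrinking rounds. By Lemma \ref{lemround} the frame stays equal to $U$, the parameter $h$ decreases geometrically, and $\eta/|h|$ stays bounded. The energy changes by $O(h_1^2)$ in total. For small $h_1$ the point $p$ thus remains admissible, and its energy tends to a limit $E_0$ in the stated range. Stop when $|h|\le\eps$ for the first time.
\end{proof}

\subsection{Construction of the Communication Sequence}
We now fix a large $n$, and constants may depend on it. Call a circle of constant energy in $S_Y$ a \emph{level circle}. For $Y$ near $U$, choose an orthonormal basis $f_1,f_2$ of $Y\cap u^\perp$ smoothly in $Y$. Points of $S_Y$ then have coordinates $(E,\theta)$ given by
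\[
p=u_A+\frac LM\Pi_Yu+\sqrt{L-L^2/M}\,(f_1\cos\theta+f_2\sin\theta),\qquad L=E-\frac7n,\quad M=|\Pi_Yu|^2 .
\]
The vector $\tau$ is tangent to the level circle. We orient it towards increasing $\theta$.

Let $k$ be a static node in block $j$. For $Y=U$ and some angle $\theta_j$,
\[
\frac{p\cdot e_k}\kappa=\frac LM+\sqrt{(L-L^2/M)(|b_j|^{-2}-1/M)}\,\cos(\theta-\theta_j).
\]
For large $n$ this is close to $E+\sqrt{2E(1-E)}\cos(\theta-\theta_j)$. At $E=E_0$ it therefore crosses the value $1$ with nonzero derivative. By the implicit function theorem, for $(Y,E)$ near $(U,E_0)$ there is a point $\sigma_k(E)\in S_Y$ of energy $E$, smooth in $(Y,E)$, at which
\[
\sigma_k\cdot e_k=\kappa,\qquad\tau\cdot e_k\ne0 .
\]
We call it the \emph{station} of $k$.

At the station, write the component of $\tau$ orthogonal to $\sigma_k$ and $e_k$ as $\beta_k\nu_k$, with $|\nu_k|=1$ and $\beta_k=\nu_k\cdot\tau$. Since $\tau\perp\sigma_k$ and $\tau\cdot e_k\neq0$, this component is a nonzero multiple of $e_k$ modulo $Y^+$. Also $e_k\notin U^+$. So we can fix a compact neighborhood $\mathcal N$ of $(U,E_0)$ on which the level circles are admissible, $E\le1-1/35000$, and for some $c>0$,
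\begin{equation}\label{nondeg}
\beta_k\ge c,\qquad\dist(\nu_k,Y^+)\ge c\qquad\text{for all static }k .
\end{equation}
The next two lemmas are applied within $\mathcal N$, for sufficiently small $\eps$.

A formation is \emph{cruising at scale $\eps$} if $\eps/8\le|h|\le4\eps$, $\eta\le\eps^{1/4}$ and $\omega\le\eps^{9/4}$. By Lemma \ref{lemround}(a), rounds with $|h|=O(\eps)$ preserve the last two bounds, and any number of them moves the frame by $O(\eps^{9/4})$ in total. This is smaller than every tolerance below. We may therefore specify stations and targets in any frame within $O(\eps^{9/4})$ of the current one.

\begin{lem}[Steering]\label{lemsteer}
There is a constant $C_1$ with the following property. Let a cruising formation be at $(E,\theta)$, and let $(E^*,\theta^*)$ be a target with
\[
E^*-E\ge C_1\big(\eps|\theta^*-\theta|+\eps^2\big).
\]
Then some sequence of rounds leads to a cruising formation at $(E^*+O(\eps^2),\theta^*+O(\eps))$, with $\eps/4\le|h|\le2\eps$. Each round raises the energy by $\Theta(\eps^2)$.
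\end{lem}
\begin{proof}
An \emph{advance} is one expanding round if $|h|\le\eps$, and two shrinking rounds otherwise. It keeps the sign of $h$. Since $d_+>0$ and $d_-(1+\rho_-)>0$, it changes $\theta$ by $\Theta(\eps)$ in the direction given by that sign. Two advances bring $|h|$ from $[\eps/8,4\eps]$ into $[\eps/4,2\eps]$, and further advances keep it there. A \emph{turn} is one shrinking round followed by two advances. It keeps $|h|$ in $[\eps/4,2\eps]$ and reverses its sign. Let $C_2\eps$ bound the change in $\theta$ under either move.

Begin with two advances. After that, turn if the formation is moving away from $\theta^*$ and is more than $C_2\eps$ from it. Otherwise advance. After $O(1+|\theta^*-\theta|/\eps)$ moves the angle is within $3C_2\eps$ of $\theta^*$, and it stays there. Each move raises the energy by $\Theta(\eps^2)$, so for large $C_1$ this happens before the energy reaches $E^*$. Stop after the first move that reaches it.
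\end{proof}

Fix a constant $K$ with $K\ge4C_1+4$. We say that a static node $k$ is \emph{at its station at level $W$} if
\[
v_k=\sigma_k(W)+O(\eps),\qquad E(v_k)=W+O(\eps^2).
\]
We say that it is \emph{due at level $a$} if, for some $\Delta\in[\eps/2,\,2mK\eps]$,
\begin{equation}\label{due}
\big|v_k-\sigma_k(a)-\sqrt{\Delta/2}\,\nu_k\big|\le\eps^{3/4},\qquad\big|E(v_k)-a+\Delta/2\big|\le\eps^{5/4}.
\end{equation}
Roughly, this means that the station at level $a$ is a child of $v_k$.

\begin{lem}[Exchanges with a Static Node]\label{lemvisit}
Let the couriers be cruising at scale $\eps$. Each of the following leaves them cruising.
\begin{itemize}
\item[(a)] \emph{Collect.} Let $k$ be due at level $a$, or still in its initial state. Then there is a level $W=a+O(\eps^{5/4})$ with the following property. If the couriers are steered to $\sigma_k(W)$ and $k$ hears the leader, then $k$ is at its station at level $W$.
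\item[(b)] \emph{Reschedule.} Immediately after (a), let $a'-W\in[\eps/2,\,2mK\eps]$. Then $k$ can be made due at level $a'$, with errors $O(\eps)$ and $O(\eps^{3/2})$ in \eqref{due}. The couriers move by $O(\sqrt\eps)$ and gain $O(\eps^{3/2})$ energy.
\item[(c)] \emph{Read.} Immediately after (b) with $a'-W=\eps+o(\eps)$, a courier can be made to hear $k$. The couriers end within $O(\sqrt\eps)$ of the station, with energy at most $a'-c'\eps$ for a constant $c'>0$. The frame moves by $O(\eps^{9/4})$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Suppose that $k$ is due. By \eqref{psi} and \eqref{due}, for $|W-a|\le\eps$,
\[
2\psi(\sigma_k(W),v_k)=a-W+O(\eps^{5/4}).
\]
Choose a root $W$ of the left side. After steering, the leader's state $v$ satisfies $v=\sigma_k(W)+O(\eps)$ and $E(v)=W+O(\eps^2)$. Since $|v-v_k|=O(\sqrt\eps)$, \eqref{psi} gives $\psi(v,v_k)=O(\eps^{3/2})$.

The new state of $k$ is $v$ plus the projection of $u-v$ onto the span of
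\[
v,\qquad e_k,\qquad(v_k-v)/\sqrt\eps .
\]
By \eqref{due} and the definition of $\nu_k$, these three vectors are bounded and their Gram matrix has bounded inverse. Their inner products with $u-v$ are $0$, $O(\eps)$ and $O(\eps)$. So the new state is $v+O(\eps)$. It is a child of $v$, so its energy is $W+O(\eps^2)$.

If $k$ is in its initial state, take $W=a$ and omit the third vector.

(b) Put $\Delta=a'-W$ and $\delta=\beta_k\sqrt{2\Delta}$. By Lemma \ref{lemsteer}, the couriers can be steered an arclength $\delta$ from the station while gaining $O(\eps^{3/2})$ energy. Then $v-v_k=\delta\tau+O(\eps)$. Let $k$ hear the leader. In \eqref{upd},
\[
w=\delta\beta_k\nu_k+O(\eps),\qquad\psi(v_k,v)=\delta^2/2+O(\eps^{3/2}).
\]
So $k$ moves by $\delta\nu_k/(2\beta_k)+O(\eps)=\sqrt{\Delta/2}\,\nu_k+O(\eps)$, and its energy becomes $W+\Delta/2+O(\eps^{3/2})$. Since $\sigma_k(a')=\sigma_k(W)+O(\eps)$, this is the claim.

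(c) Let $p^*$ be a point of least energy in $\{p\in S_Y:\psi(p,v_k)\le0\}$. To bound its energy, consider the point of energy $a'-\beta_k^2\Delta/4$ at arclength $\beta_k\sqrt{\Delta/2}$ from the station. Since $|\nu_k-\beta_k\tau|^2=1-\beta_k^2$, at this point
\[
2\psi(\cdot,v_k)=-\frac\Delta2+\frac{\beta_k^2\Delta}4+\frac\Delta2(1-\beta_k^2)+o(\eps)=-\frac{\beta_k^2\Delta}4+o(\eps)<0 .
\]
So $p^*$ exists, and by \eqref{psi},
\[
E(v_k)+|p^*-v_k|^2\le E(p^*)\le a'-\beta_k^2\Delta/4 .
\]
Thus $p^*$ is within $O(\sqrt\eps)$ of the couriers, and its energy exceeds theirs by at least $\Delta/2-o(\eps)$. Steer them to $p^*$. This takes $\Theta(1/\eps)$ rounds, so afterwards $\eta=O(\eps)$ and $\omega\le\eps^3$ by Lemma \ref{lemround}(a).

The function $\psi(\cdot,v_k)$ is positive on $S_Y$ below the level of $p^*$, and hence nonnegative on the level circle of $p^*$. So it vanishes at $p^*$ together with its derivative in $\theta$. The formation is within $O(\eps)$ of $p^*$ in angle and within $O(\eps^2)$ in energy, which gives $\psi(p,v_k)=O(\eps^2)$. The buffer $z$ satisfies $|v_z-p|\le\eta|h|=O(\eps^2)$. Hence $\psi(v_z,v_k)=O(\eps^2)$ as well.

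Let $z$ hear $k$. By \eqref{nondeg} and \eqref{due}, the distance from $v_k$ to $Y^+$ is of order $\sqrt\eps$. Every unit vector of $\spn(v_z,e_z)$ is within $O(\eps^2)$ of $Y^+$. So $|w|$ in \eqref{upd} is at least of order $\sqrt\eps$. Therefore $v_z$ moves by $O(\eps^{3/2})$, and its energy changes by $O(\eps^3)$.

Now $\eta=O(\sqrt\eps)$, and Lemma \ref{lemround}(b) applies with $\hat\omega=O(\eps^{5/2})$. Make one advance, with $z$ as the buffer in its first round. The couriers are then cruising again. This advance changes their energy by $O(\eps^2)$ and their frame by $O(\eps^{5/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Let $\eps_1,\eps_2,\dots$ be positive numbers with $1/2\le\eps_{\ell+1}/\eps_\ell\le2$ and with sufficiently small sum. Begin with Lemma \ref{lemlaunch} at scale $\eps_1$. Interval $I_\ell$ consists of $2m$ \emph{visits} at scale $\eps_\ell$, which run twice through the static nodes in a fixed order. The initialization is counted in $I_1$.

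Number all the visits consecutively, and assign them levels
\[
a_0=E_0,\qquad a_j=a_{j-1}+K\eps_\ell\quad\text{if visit $j$ belongs to $I_\ell$}.
\]
Suppose that visit $j$ is to node $k$ and has scale $\eps$. By induction, $k$ is either due at level $a_j$ or in its initial state. Using Lemma \ref{lemvisit}:
\begin{enumerate}
\item collect $k$;
\item reschedule it to level $a_j+\eps$;
\item read it;
\item collect it again;
\item reschedule it to level $a_{j+m}$, if there is a visit $j+m$.
\end{enumerate}

\emph{The visits can be carried out.} The previous visit ends at energy at most $a_{j-1}+2\eps+o(\eps)$. Item 1 requires an angle of at most $\pi$, so Lemma \ref{lemsteer} applies by the choice of $K$. Item 4 requires energy $O(\eps^{3/2})$, and $c'\eps-o(\eps)$ is available. It takes $\Theta(1/\eps)$ rounds, after which $\eta=O(\eps)$ and $\omega\le\eps^3$. So the couriers are also cruising at the scale of the next visit.

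Visits $j$ and $j+m$ lie in the same or adjacent intervals. Hence the value of $\Delta$ in item 5 lies in the range required for both scales. The frame moves by $O(\eps^{9/4})$ between the two visits. The errors in Lemma \ref{lemvisit}(b) are therefore within the tolerances of \eqref{due} at visit $j+m$, which completes the induction.

\emph{The error stays large.} Over the whole sequence, the frame and the couriers' energy move by $O(\sum\eps_\ell)$, so they stay in $\mathcal N$. A static node's energy never exceeds that of the couriers by more than $O(\max_\ell\eps_\ell)$. Energies are nondecreasing, so the initialization is covered as well. If $\sum\eps_\ell$ is small enough, every squared error is thus always at least $1/40000$.

\emph{Each interval is connected.} In every round, the first leader hears all other couriers during (R2). Each later leader has heard its predecessor, and every courier hears a leader during (R3). So a round contains a communication path between any two couriers. In the first $m$ visits of an interval, every static node is heard by a courier, and further rounds follow. In the last $m$ visits, every static node hears a courier.

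\emph{The loads are bounded.} During $I_\ell$ the couriers gain $O(\eps_\ell)$ energy after initialization. Each round gains $\Theta(\eps_\ell^2)$ and has a bounded number of signals. With the signals of Lemma \ref{lemlaunch} included, the load of $I_\ell$ is therefore at most $C_3/\eps_\ell$, where $C_3$ depends only on $n$. Given the numbers $B_\ell$, take
\[
\eps_\ell=C_3\sum_j\frac{2^{-|\ell-j|}}{B_j}.
\]
Then $C_3/\eps_\ell\le B_\ell$, consecutive ratios lie in $[1/2,2]$, and $\sum\eps_\ell\le3C_3\sum1/B_j$. The construction applies once $c_n$ is small enough. Sending the signals at times $1,2,3,\dots$ with zero delay completes the proof.
\end{proof}

\end{document}
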